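# Classifying Quantified Temporal Constraints from LOGSPACE to PSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal structures have domain ℚ and finitely many relations, each first-order definable from the order. They are a basic source of infinite-domain constraint satisfaction problems. For the quantified version of these problems (QCSP), Rydval, Semanišinová and Wrona proved that every template in the Ord-Horn fragment gives a problem that is in P or coNP-hard.

We remove the restriction to Ord-Horn and refine both sides of this dichotomy. The QCSP of every temporal structure is in LOGSPACE, or is complete for one of NL, P, NP, coNP and PSPACE, or is equivalent under logspace Turing reductions to one particular reachability problem. That problem is NL-hard and lies in NC; we leave open whether it lies in NL. The criteria separating the cases are decidable. For Ord-Horn constraints, the classification holds over every linear order without endpoints, including the integers.

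## 1 Introduction

For a structure 𝔅 with a finite relational signature, CSP(𝔅) asks whether a given existentially quantified conjunction of atomic formulas is true in 𝔅. If universal quantifiers are admitted as well, we obtain QCSP(𝔅). A structure is *temporal* if its domain is ℚ and its finitely many relations are first-order definable in (ℚ;<). Bodirsky and Kára [6] showed that every temporal CSP is in P or NP-complete. The tractable cases are described by a constant operation, the operations min, mi, mx, ℓℓ, and their *duals*, which are obtained by reversing the order.

Temporal QCSPs lie in PSPACE, and two classes of them have been classified down to logarithmic space. An *equality structure* is one that is definable without the order. It is *negative* if its relations are conjunctions of equalities and of disjunctions of disequalities. A temporal structure is *positive* if its nonempty relations are definable using only ≤, ∧ and ∨.

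**Theorem 1** ([3, 15] and [8, 9]).

1. *The QCSP of an equality structure is in LOGSPACE if the structure is negative. Otherwise it is NP-complete if the structure is positive, and PSPACE-complete if not.*
2. *The QCSP of a positive structure that is not an equality structure is NL-complete if the relations are conjunctions of weak inequalities. Otherwise it is P-complete if the structure is preserved by min or max, and PSPACE-complete if not.*

Wrona [14] also separated the tractable from the hard cases for structures that are closed under duals.

### 1.1 Ord-Horn

A relation is *Ord-Horn* (OH) if it is a conjunction of clauses E ⇒ x≥z and ¬E, where E is a conjunction of equalities. Chen and Wrona [11] introduced the subclass of *guarded* OH (GOH) relations. We only need the fact that it contains all clauses ¬E and all clauses

(x=x₁=…=x_k ∧ z=z₁=…=z_l) ⇒ x>z.  (1)

**Theorem 2** ([4, 11]). *If 𝔅 is GOH, or is preserved by min, mx or one of their duals, then QCSP(𝔅) is in P.*

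The closest earlier result is due to Rydval, Semanišinová and Wrona. It involves the operation ππ, which is called pp in [6].

**Theorem 3** ([13]). *If an OH structure is GOH or is preserved by ππ or dual ππ, then its QCSP is in P. The QCSP of every other OH structure is coNP-hard.*

Its authors ask whether the hard cases split into coNP and PSPACE-hard ones, whether mi guarantees tractability, and whether ππ guarantees membership in NP. Theorem 3 also leaves open which of the tractable problems can be solved in small space or in parallel.

### 1.2 Contributions

Completeness refers to logspace many-one reductions. Our logspace Turing reductions ask a bounded number of rounds of parallel queries.

**Theorem 4.** *Let 𝔅 be a temporal structure. Then one of the following holds.*

- *QCSP(𝔅) is in LOGSPACE.*
- *QCSP(𝔅) is complete for NL, P, NP, coNP or PSPACE.*
- *QCSP(𝔅) is equivalent to CSP(ℚ;<,GM⁺) under logspace Turing reductions, is NL-hard, and lies in NC.*

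*Given quantifier-free definitions of the relations of 𝔅, one can compute a case that applies.*

The relations used in the classification are listed below. A superscript − denotes the dual relation.

| Name | Definition |
|---|---|
| D(u,a,z) | u=a ⇒ a=z |
| M⁺(u,a,z) | u=a ⇒ a≥z |
| M⁺_<(u,a,z) | u=a ⇒ a>z |
| GM⁺(x,y,z) | x≥y ∧ (x=y ⇒ x≥z) |
| AM⁺(x₁,x₂,y,z) | x₁≥y ∧ x₂≥y ∧ (x₁=x₂=y ⇒ y≥z) |
| GSM⁺(u,a,p,q) | u≤a ∧ a<p ∧ a<q ∧ (u=a ⇒ p≥q) |

A relation G(u,a,p,q) is a *switch* if it agrees with (u=a ⇒ p>q) on all tuples with a<{p,q}, or on all tuples with a>{p,q}. It is a *weak switch* if it agrees with this formula on all tuples with {u,a}<{p,q}, or on all tuples with {u,a}>{p,q}.

Theorem 4 is obtained from Theorem 1 and the next two results.

**Theorem 5.** *If a temporal structure 𝔅 is neither positive nor an equality structure, then QCSP(𝔅,<) reduces to QCSP(𝔅) in logspace.*

**Theorem 6.** *Let 𝔅 be a temporal structure containing <. The first applicable item gives the complexity of QCSP(𝔅).*

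1. *It is **PSPACE-complete** if 𝔅 is preserved by none of min, mi, mx, ℓℓ and their duals, or if 𝔅 pp-defines D, a switch, both M⁺ and M⁻_<, or both M⁻ and M⁺_<.*
2. *It is **coNP-complete** if 𝔅 is preserved by ℓℓ or dual ℓℓ and, in addition, pp-defines a weak switch, or pp-defines M⁺ without being preserved by ππ, or pp-defines M⁻ without being preserved by dual ππ.*
3. *It is **P-complete** if 𝔅 is not OH, or pp-defines one of AM⁺, AM⁻, GSM⁺, GSM⁻, or pp-defines both M⁺_< and M⁻_<.*
4. *It is **logspace Turing equivalent to CSP(ℚ;<,GM⁺)**, NL-hard and in NC if 𝔅 pp-defines GM⁺ or GM⁻.*
5. *It is **NL-complete** otherwise.*

The first two questions of [13] therefore have positive answers. The third has a negative answer unless NP = PSPACE (Lemma 30). Unless NC = P, the classification also identifies exactly which temporal QCSPs lie in NC.

For OH constraints, density of the order is not needed.

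**Theorem 7.** *Let 𝔅 be OH, let L be a linear order without endpoints, and let 𝔅_L be defined over L by the same quantifier-free formulas as 𝔅. Then QCSP(𝔅_L) = QCSP(𝔅).*

We borrow three ideas from [13]: satisfiability tests in which later universal variables copy one earlier variable, the strategy of copying the current minimum, and the coding of conjunctions by M⁺. Coding a bit by two competing values comes from [3, 15]. Lemma 29 adapts Savitch's midpoint recursion, and Lemma 19 uses a halving argument in the style of Borůvka. The refinement of Schaefer's theorem in [1] is a model for classifications inside P.

## 2 Preliminaries

### 2.1 First-order structures

A *primitive positive* (pp) formula is built from atomic formulas, including equalities, using ∧ and ∃. A *qpp-formula* may also use ∀. Adding finitely many qpp-definable relations to 𝔅 does not change QCSP(𝔅) up to logspace reductions [3]. We write ⟨𝔅⟩ for the set of pp-definable relations.

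We view tuples as assignments to variables and do not distinguish formulas from the relations they define. A relation R *admits* χ if R∧χ is satisfiable. For sets of variables, A<B means a<b for all a∈A and b∈B. The expressions A≤B and A=x are read similarly. We write A+x and A−x for adding and removing an element. In a definition, ∃(…) quantifies all variables except the arguments of the relation being defined.

Let Φ be a prenex qpp-formula with quantifier-free part φ and variables V={x₁,…,x_n}. The free variables x₁,…,x_i come first, and the others follow in the order of quantification. Put V_k={x₁,…,x_k}. We evaluate Φ by the usual game between the existential player (EP, she) and the universal player (UP, he). For k≥i, let R_k be the relation on V_k consisting of the positions that are winning for the EP. A move is *fresh* if its value has not occurred before.

### 2.2 Temporal structures

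The *kernel* ker t of a tuple t is the conjunction of the equalities it satisfies, also viewed as an equivalence relation. A *layer* of t is a pair (S,T), where S is a class of ker t and T is the set of variables with larger values. A tuple *refines* t if it satisfies all strict inequalities that t satisfies. A relation is *open* if it is closed under refinement. The *interior* R° consists of the tuples all of whose refinements lie in R.

The tuple lex(s,t) orders the variables by s and breaks ties by t. Let J be an initial segment of s, that is, the set of variables whose values lie below some threshold. The tuple s◁_J t lists first J, ordered by lex(s,t), and then the other variables, ordered by lex(t,s). A relation is preserved by ℓℓ exactly if it is closed under all these combinations. In particular it is then closed under lex.

We write Betw, Cycl and Sep for strict betweenness, strict cyclic order, and the relation saying that two pairs of distinct points interleave. Let T₃(x,y,z) be (x=y<z) ∨ (x=z<y). We use the following known results.

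**Proposition 8.** *Let 𝔅 be a temporal structure.*

1. [6, Theorem 20] *𝔅 is preserved by a constant operation, is an equality structure, or pp-defines one of <, Betw, Cycl, Sep.*
2. [6, Lemmas 49 and 36] *If 𝔅 contains <, then it pp-defines Betw or is preserved by ππ, ℓℓ or one of their duals. If it contains < and is preserved by ππ, then it pp-defines T₃ or is preserved by min, mi or mx.*
3. [6] *Preservation by min, mi or mx implies preservation by ππ. If 𝔅 is preserved by ℓℓ, then CSP(𝔅) is in P.*
4. [4, 5] *The relations preserved by ππ are the conjunctions of clauses ¬(X=x ∧ x<T). Those preserved by mi are the conjunctions of clauses ¬(Y=x ∧ x≤Z ∧ x<z), where the part x<z is optional.*
5. (See [13].) *𝔅 is OH if and only if it is preserved by ℓℓ and dual ℓℓ.*
6. ([3]; see also [2, 10].) *A positive equality structure that is not negative qpp-defines (x=y ∨ u=v).*
7. [7] *It is decidable whether a given temporal relation is pp-definable in a given temporal structure.*

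If an OH relation has an injective tuple, then its injective tuples are exactly the linear extensions of the partial order formed by the inequalities x≥z that it entails. We call this the *order of* the relation.

### 2.3 Relations preserved by ℓℓ

**Lemma 9.** *Let R be nonempty and preserved by ℓℓ.*

1. *Every tuple of R has a refinement in R that satisfies only the equalities entailed by R. We call such tuples generic.*
2. *If R admits A<U and admits a conjunction of strict inequalities within U, then it admits both together. If R admits w<U for each w∈A, then it admits A<U.*
3. *Suppose that t∉R and R admits ker t. Then t has a lowest layer (S,T) for which R∧ker t does not admit S<T. Moreover, R∧ker t admits A<S∪T, where A consists of the remaining variables.*
4. *Let R(·,+∞) and R(·,−∞) say that the variable u can be chosen above, respectively below, all other variables. If both hold for a tuple, then u can take every fresh value. Hence, with a ranging over the other variables,*

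 ∀u R = R(·,+∞) ∧ R(·,−∞) ∧ ⋀_a R(·,a).  (2)

*Proof.* For (1), apply lex repeatedly. For (2), take s with A<U and let J be the segment below U. Form s◁_J s′, where s′ witnesses the other condition.

For (3), work in R∧ker t. Suppose that s has the same lowest layers as t, with union A, and that s′ satisfies S<T for the next layer. Then s◁_A s′ agrees with t on one more layer. Since t∉R, this process must stop.

For (4), the tuple (t,+∞)◁_J(t,−∞) places u directly above the initial segment J of t. ∎

If 𝔅 contains < and is preserved by ℓℓ, then (2) shows that ⟨𝔅⟩ is closed under ∀. In particular, all R_k belong to ⟨𝔅⟩.

**Lemma 10.** *Let 𝔅 contain < and be preserved by ℓℓ, and let R∈⟨𝔅⟩.*

1. *Suppose that R admits u=a<T+x and u<a<x<T, but not (u=a ∧ x<T). If R admits a<u<x<T, then 𝔅 pp-defines a weak switch. If R admits a<x<u<T, then 𝔅 pp-defines a switch. The dual statement also holds.*
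2. *Let u,a∈U and w∉U. Suppose that R admits each of w<U, u<a, u=a, a<u, but not (u=a ∧ w<U). Then 𝔅 pp-defines M⁻_< or a weak switch. If R also admits u<U−u, then 𝔅 pp-defines M⁻_< or a switch.*

*Proof.* (1) Let G(u,a,p,q) be ∃(R ∧ x<p ∧ q<T), and let a<{p,q}. For u=a, G implies p>x≥min T>q. Conversely, if p>q, we can place T+x between q and p. For u≠a, use one of the admitted orders, with x sufficiently low and T sufficiently high. This argument uses no closure property, so it dualizes.

(2) Let G be ∃(R ∧ w<p ∧ q<U∖{u,a}). If u≠a and q<{u,a}, then G holds: by Lemma 9(2) there is a tuple with w<U and the required order of u and a, and we place w low and U above q. If R admits u<U−u, the same works whenever u≠a and q<a.

For u=a>q, G implies p>w≥min U>q. If R admits w<u=a, then G conversely holds for q<p<u=a, since all variables below a can be placed between q and p. So G is a weak switch, or a switch, respectively. Otherwise R∧(u=a) entails w≥a, and ∃q(q<{u,a} ∧ G) defines M⁻_<. ∎

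**Lemma 11.** *Let 𝔅 contain <, be preserved by ℓℓ or ππ, and not be OH. Then 𝔅 pp-defines (p>q₁ ∨ p>q₂). If it also pp-defines M⁻_<, then it pp-defines a switch.*

*Proof.* By Lemma 9(3) or Proposition 8(4), each relation R of 𝔅 is a conjunction of clauses ¬(E ∧ x<T). Choose each T minimal such that R entails the clause. Since 𝔅 is not OH, some T has at least two elements. Fix z∈T.

The formula ∃(R ∧ E ∧ x<p ∧ q₁<z ∧ q₂<T−z) implies the disjunction. The converse holds because, by minimality, R∧E admits z′≤x<T−z′ for every z′∈T. Finally, ∃h(M⁻_<(u,a,h) ∧ (p>h ∨ p>q)) is a switch on the tuples with a>{p,q}. ∎

## 3 Identifying the tractable cases

### 3.1 The operation mi

**Proposition 12.** *If 𝔅 is preserved by mi, then QCSP(𝔅) is in P.*

*Proof.* Write φ as a conjunction of clauses as in Proposition 8(4), with x∈Y. A tuple violates such a clause exactly if one of its layers (S,T) satisfies Y⊆S, Z⊆S∪T and, if z is present, z∈T. For disjoint S,T⊆V, let A_n(S,T) say that no clause satisfies these conditions. For v=x_k and disjoint S,T⊆V_{k−1}, define A_{k−1}(S,T) as

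- A_k(S+v,T) ∧ A_k(S,T+v), if v is universal;
- A_k(S+v,T) ∨ A_k(S,T+v) ∨ (A_k({v},S∪T) ∧ A_k(S,T)), if v is existential.

Each A_k stays true when S or T shrinks. Let c_k be A_k({v},V_{k−1}) for universal v, and A_k({v},∅) for existential v.

We claim that t∈R_k if and only if c_{k+1},…,c_n hold and all layers of t satisfy A_k. We use downward induction. The universal step, and necessity in the existential step, follow by listing the positions of v relative to a layer.

For sufficiency in the existential step, take the lowest layer (S,T) for which A_k(S,T+v) fails. One of the other two disjuncts holds, so we can put v into this layer or directly below it. If there is no such layer, put v on top and use c_k. This proves the claim. Thus Φ is true if and only if all c_k hold.

It remains to evaluate the c_k. For x_k∈W⊆V, define a quantified Horn sentence Q_k(W) as follows. The variables of W are Boolean, with "true" meaning "in S". The variable x_k is true, earlier variables are false, and later ones keep their quantifiers. Each clause with all its variables in W contributes ⋀Y ⇒ z, or ¬⋀Y if z is absent. Such sentences are decidable in polynomial time [12]. If Q_k(W) is false, it stays false when W grows.

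For U⊆V_j, construct ρ_j(U) by scanning x_{j+1},…,x_n. Add x_k to the current set U′ if it is universal or if A_k({x_k},U′) fails. Unfolding the recursion gives

A_j({x_j},U−x_j) = Q_j(ρ_j(U)) whenever x_j∈U.

Call W *j-blocked* if Q_k(W) is false for every existential x_k∈W with k>j. The displayed identity shows that ρ_j(U) is j-blocked.

Moreover, ρ_j(U) contains every j-blocked W with W∩V_j⊆U. This follows by downward induction on j, where the only nontrivial case is an existential x_{j+1}∈W. In that case W⊆ρ_{j+1}(U+x_{j+1}) by induction. So Q_{j+1} is false on the latter set, and the scan adds x_{j+1}.

We can therefore compute ρ_j(U) by starting from W=U∪(V∖V_j) and repeatedly deleting existential variables x_k with k>j for which Q_k(W) is true. This evaluates every c_j in polynomial time. ∎

### 3.2 Inert structures

From here to the end of Section 5, **𝔅 contains < and is preserved by ℓℓ**.

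Call 𝔅 *inert* if the following holds. Whenever R∈⟨𝔅⟩ has an injective tuple and admits each of u<a, u=a and a<u, it has a tuple whose only tie is u=a.

**Lemma 13.** *Suppose that 𝔅 is not inert and pp-defines none of D, M⁺, M⁻. Then it pp-defines a weak switch. If it pp-defines both M⁺_< and M⁻_<, then it pp-defines a switch.*

*Proof.* Let R, u, a violate inertness, and let t be generic in R∧(u=a).

*Case 1: t has a tie p=q at a value different from that of a.* Refine t by injective tuples and combine the results using ◁ at a threshold between the two values. Up to exchanging p and q, we obtain refinements with p<q and with either order of u and a. Lemma 10(1) or its dual gives a weak switch.

If t(p)>t(a), then ∃(R ∧ q′<p ∧ M⁻_<(p,q,p′)) is a switch in (u,a,p′,q′). Indeed, for u=a<{p′,q′} it asks for a value p=q between q′ and p′, while for u≠a we can take p<q very large. The other case is dual.

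*Case 2: t ties a third variable p to u=a.* We show that this is impossible. Let P(u,a,p) be the projection of R.

Suppose first that P admits p<{u,a}. By Lemma 9(2), it does so with both orders of u and a. If P also admits {u,a}<p, then

∃p,p′ (P(u,a,p) ∧ P(u,a,p′) ∧ P(p,p′,z))  (3)

defines D. If not, then by Lemma 9(2) P entails p≤u or p≤a. So ≤ is a projection of P, and ∃p(P ∧ p≤z) defines M⁻.

Now suppose that P does not admit p<{u,a}. By Lemma 9(2), it admits u<a<p and a<u<p. We claim that ≤ is pp-definable. This is clear if P entails p≥u or p≥a. Otherwise P admits a<p<u. Then P(u,a,p) ∧ P(p,a,u) has constant tuples and injective tuples, and a is lowest in all the injective ones. By Lemma 9(1), its projection to (a,u) is ≤. Now ∃p(P ∧ z≤p) defines M⁺. ∎

A *copy pattern* is an equivalence relation on variables in which every variable that is not first in its class is universally quantified. These are the kernels that the UP can produce, starting from an injective position, when the EP always plays fresh values. Let Φ° arise from Φ by replacing each constraint, viewed as a relation on its distinct variables, by its interior.

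**Lemma 14.** *Let 𝔅 be inert, let Φ be satisfiable, and let φ have an injective solution.*

1. *Every copy pattern on V_k is the kernel of a tuple of R_k.*
2. *Φ and Φ° have the same injective solutions. In particular, if Φ is a sentence, then Φ° is true.*

*Proof.* (1) We first show by downward induction that R_k has an injective tuple. Only the universal step needs an argument. Let R_k=∀u R, let t₀∈R_k, and let s∈R be injective. The tuples lex((t₀,±∞),s) show that Q=R(·,+∞)∧R(·,−∞) has an injective tuple.

Add the other conjuncts of (2) to Q one at a time. At each stage Q∧R has an injective tuple, and it admits u<a, u=a and a<u because t₀∈Q. By inertness, Q∧R(·,a) has an injective tuple.

Now impose the equalities of a copy pattern in the order of quantification. Having followed the pattern up to u, the UP can play u below, at or above the variable a to be copied. Hence inertness applies at each step.

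(2) By (1) and lex, the EP has a fresh winning move in every winning position whose kernel is a copy pattern. Fix a strategy that makes such moves. Let t be a resulting play, and let t′ refine t.

Each variable that is not first in its t-class is universal. So the UP can produce a play s with ker s=ker t′ that orders each t-class as t′ does. Then lex(t,s) has the order type of t′ and satisfies φ. Thus t satisfies the interiors of all constraints. The converse follows from R°⊆R. ∎

**Lemma 15.** *Suppose that 𝔅 pp-defines no weak switch, and let R∈⟨𝔅⟩.*

1. *If 𝔅 does not pp-define M⁻_<, then R° is a conjunction of clauses ¬E and X=x ⇒ x>min T. If 𝔅 is also OH, we can take |T|=1.*
2. *If 𝔅 is OH, then R° is a conjunction of clauses ¬E and clauses of the form (1).*

*Proof.* Suppose that t∉R° satisfies all clauses of the stated forms that R° entails. Choose t with as many distinct values as possible. The clauses are open, so all proper refinements of t lie in R°. Hence t∉R.

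Put E=ker t. Then R° admits E. Splitting a nontrivial class Y of E into two parts u,a, and identifying the variables within each part and within every other class, gives a relation R′∈⟨𝔅⟩. It contains both refinements of t that separate u from a.

(1) Take the layer (X,T) from Lemma 9(3), and let x∈X. Since R° is open, it entails E ⇒ x>min T. In the OH case, a single element of T suffices here. As t violates this clause, E has a nontrivial class Y≠X. Apply Lemma 10(1) to R′ if Y lies below X, and Lemma 10(2) if it lies above. Either gives a contradiction.

(2) The tuple t violates a covering pair x>z of the order of R∧E, and R° entails E ⇒ x>z. So E has a nontrivial class Y containing neither x nor z. Since the pair is covering, R∧E admits Y<z<x or z<x<Y. By duality assume the former. Combine such a tuple with the two refinements of t, using ◁ at Y. This shows that R′ admits u<a<x<z and a<u<x<z. Lemma 10(1) gives a weak switch, a contradiction. ∎

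We use two simplifications of a sentence Φ.

*Contraction.* Suppose that φ entails v=v′, with v′ later than v. If v′ is universal, then Φ is false. Otherwise we substitute v for v′. After all entailed equalities are contracted, a satisfiable φ has an injective solution.

*Pruning.* Suppose that all clauses are open. Then every R_k is open. Indeed, if t′ refines t, then t=g∘t′ for a weakly increasing surjection g of ℚ, and moves can be transferred along g in both directions. So a winning EP can always play fresh values. We may therefore delete each clause whose premise is not a copy pattern, reading ¬E as E ⇒ ⊥. If a clause ¬E remains, the UP wins.

**Proposition 16.** *Let 𝔅 be inert and pp-define no weak switch. If 𝔅 is OH or does not pp-define M⁻_<, then QCSP(𝔅) is in P.*

*Proof.* Find the entailed equalities using Proposition 8(3), and contract them. By Lemma 14 we may pass to Φ°, in which only finitely many relations can occur. In the OH case, apply Lemma 15(2) and Theorem 2. Otherwise apply Lemma 15(1) and prune. The remaining clauses are preserved by mi, so Proposition 12 applies. ∎

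## 4 Identifying the cases below PTIME

The algorithm of Proposition 16 has two stages: finding the entailed equalities, and solving an open instance. We now examine each of them. In Lemmas 17 and 18, **𝔅 is OH and inert, and pp-defines none of GM⁻, GSM⁺, GSM⁻, AM⁺**. Since M⁺ pp-defines AM⁺ (see Lemma 27), 𝔅 does not pp-define M⁺ either.

### 4.1 Entailed equalities

**Lemma 17.** *Let R∈⟨𝔅⟩ admit (u=a ∧ p=q). Suppose that R∧(u=a) entails p≥q but R does not. Then R∧(u=a) entails a≥q, and R entails p≥u or entails p≥a.*

*Proof.* Identify the variables that R forces to be equal. The statement is trivial if {p,q}={u,a}, so assume otherwise.

Then ≤ is pp-definable. If R∧(u=a) admits p>q, project it to (p,q). If not, it entails p=q, so by inertness u and a are comparable in the order of R, and we project R to (u,a).

We first note the following.

(∗) *If Q∈⟨𝔅⟩ admits y=y′=v and Q∧(y=y′) entails v≥y, then Q entails v≥y or entails v≥y′.*

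Otherwise Q admits v<{y,y′}, say with y<y′. Then ∃(Q ∧ y≤y′ ∧ v≤z) defines GM⁻(y,y′,z).

Let g∈R be generic with p<q, and assume by symmetry that g(u)<g(a). Suppose that some s∈R satisfies u=a≠p=q. Consider ∃(R ∧ u≤a ∧ p≤p′ ∧ q′≤q), with p′,q′ restricted to the side of {u,a} on which s places p. The tuples s and lex(s,g) show that this defines GSM⁺ or GSM⁻, up to the order of the arguments. This is excluded, so R∧(u=a)∧(p=q) entails a=p.

By (∗) for R∧(u=a) and the pair p,q, the relation R∧(u=a) entails a≥q. By (∗) for R∧(p=q) and the pair u,a, the relation R∧(p=q) entails p≥v for some v∈{u,a}.

Suppose that R∧(u=a) admits p<a. Then it admits q<p<a. Combining with g by dual ℓℓ, we see that R also admits p<q<{u,a}. So ∃(R ∧ z≤v) defines M⁺(p,q,z), a contradiction. Thus R∧(u=a) entails p≥a, and (∗) finishes the proof. ∎

A *chain* of R is a sequence (x,y₁,…,y_k) of distinct variables such that R entails

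x=y₁=…=y_{j−1} ⇒ x≥y_j  for every j≤k.

These k clauses together are pp-definable from GM⁺. Use variables h₁=x and h₂,…,h_k≥x, with constraints GM⁺(h_j,y_j,h_{j+1}) for j<k and h_k≥y_k. The h_j are forced to equal x up to the first j with x>y_j, and the later ones can be chosen large. Let R^c be the conjunction of the clauses of all chains of R, and let φ^c arise by replacing every constraint R by R^c.

**Lemma 18.** *If φ is satisfiable, then φ and φ^c entail the same equalities. If 𝔅 pp-defines neither GM⁺ nor AM⁻, then chains with k=1 suffice.*

*Proof.* Let R be the conjunction of copies of the constraints on disjoint variables. Then φ is R∧E₀ for a set E₀ of equalities, and every chain of R lies within one constraint. Fix a solution s. We prove that, for E⊆E₀ and s(p)=s(q), if R∧E entails p≥q, then so does R^c∧E.

Under the additional hypothesis, both Lemma 17 and its dual apply. Adding the equalities of E one at a time, we see that every such inequality follows by transitivity from E and the inequalities entailed by R. This proves the second statement. It also covers the case where ≤ is not pp-definable, since GM⁺ and AM⁻ each pp-define ≤. So assume that ≤ is available.

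*Claim.* Let s be constant on X+z, where z∉X. Suppose that X is a minimal nonempty set such that R entails "if X is constant, then X≥z". Then some enumeration of X, followed by z, is a chain.

We use induction on |X|, the case |X|=1 being clear. Call a nonempty K⊆X *closed* if R, with K made constant, entails K≥y for no y∈X∖K. If no enumeration works, then extending chains greedily shows that each element of X lies in a proper closed subset.

The union of closed sets K₁,K₂ is closed. Otherwise some minimal subset of K₁∪K₂ forces an inequality towards an element y∈X∖(K₁∪K₂). By induction this gives a chain ending in y. But a chain within X that starts in K_j stays in K_j.

Hence X=K₁∪K₂ for two proper closed sets. With K_j made constant, R entails v≥z for no v∈X. Otherwise, imposing the equalities one at a time and using Lemma 17, we would contradict the minimality of X. So R has a tuple in which K_j is constant and K_j<X∖K_j<z. Together with s, these two tuples show that

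∃(R ∧ y≤X ∧ K₁≤x₁ ∧ K₂≤x₂ ∧ z′≤z)

defines AM⁺(x₁,x₂,y,z′). This contradiction proves the claim.

Now take a counterexample (E,p,q) with E minimal. Clearly E≠∅. Let (u=a)∈E, and apply Lemma 17 to R together with the other equalities of E. It shows that R∧E entails a≥q and, by minimality, that R^c∧E entails p≥a. So (E,a,q) is also a counterexample.

Repeating the argument with any (u′=a′)∈E shows that R^c∧E entails a≥a′. Hence R^c∧E forces the set X of all variables of E to be constant. But R entails X=a ⇒ a≥q, and by the claim so does R^c. This is a contradiction. ∎

A conjunction of GM⁺-constraints describes a reachability problem. Each constraint GM⁺(x,y,z) gives an arc x→y. The constraint *fires*, adding the arc x→z, once y reaches x. Let H* be the final graph. The entailed inequalities are exactly its reachable pairs, since every linear extension of the order on its strong components is a solution.

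**Lemma 19.** *The graph H\* can be computed in NC. Hence CSP(ℚ;<,GM⁺) is in NC.*

*Proof.* Given the current graph H⊆H*, perform the following round in parallel for all vertices o. Let A_o be the set of vertices that reach o. Let H_o extend H by the arcs x→z of all constraints with y∈A_o. Fire those of these constraints for which o reaches x in H_o.

This is sound. By induction along the path, o reaches x in H*, and hence so does y.

Fix a strong component C of H*, and let o lie in a sink component of H[C]. Let K be the set reachable from o in H_o[C]. If K⊆A_o, then K is closed under the arcs of H*[C], because a constraint that fires in H* and has x∈K also has y∈K. In this case K=C, and all constraints with x∈C that ever fire have fired after this round. Otherwise, after the round, o reaches another sink component of H[C].

Thus, until C is finished, every new sink component contains at least two old ones. So O(log n) rounds suffice, each consisting of reachability computations.

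Finally, an instance with strict inequalities is satisfiable if and only if, after they are weakened to ≤, none of them lies within a strong component of H*. ∎

### 4.2 Open instances

**Proposition 20.** *Let 𝔅 be OH and inert. Suppose that it pp-defines no weak switch, none of AM^±, GSM^±, and at most one of M⁺_<, M⁻_<. Then QCSP(𝔅) is in NC and reduces to CSP(ℚ;<,GM⁺) by a logspace Turing reduction. If 𝔅 pp-defines neither GM⁺ nor GM⁻, then QCSP(𝔅) is in NL.*

*Proof.* The formula

∃h,h′ (GM⁻(y,x₁,h) ∧ GM⁺(x₂,y,h′) ∧ GM⁺(h′,h,z))

defines AM⁺. So at most one of GM^± is pp-definable, and Lemma 18 or its dual applies.

Compute the equalities entailed by φ^c and contract them. This takes one round of queries to CSP(ℚ;<,GM⁺), or of ordinary reachability queries if neither GM⁺ nor GM⁻ is pp-definable. Now Φ is equivalent to Φ°. If φ is satisfiable, this follows from Lemmas 18 and 14, and otherwise both sentences are false.

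Reversing the order if necessary, apply Lemma 15(1) and prune. Unless we have already rejected, every remaining clause has the form X=x ⇒ x>z, where X consists of universal variables later than x. Draw an arc x→z for each clause. We claim that the UP wins if and only if there is a cycle, or a path in either direction between a universal variable and an earlier variable.

If there is neither, the EP satisfies all conclusions x>z by respecting the transitive closure of the arcs.

Otherwise fix such a cycle or a simple such path. The UP always plays the least value assigned so far to one of its vertices, and plays arbitrarily while there is none. At the end, the least value on the cycle or path is attained at a vertex x with an outgoing arc x→z on it. Indeed, if the last vertex of a path is the universal one, it copies another vertex. If the first vertex is the universal one, its value is at most that of the last. All universal variables later than x equal x, and x≤z. So the clause of this arc is violated.

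This criterion can be checked in NL. The statements follow from Lemma 19, the NL-hardness of CSP(ℚ;<), and NL = coNL. ∎

## 5 Identifying the cases in coNP

The *position problem* asks, for a qpp-formula Φ and an injective assignment t to its free variables, whether t satisfies Φ. An algorithm for it only has to be correct when Φ is satisfiable.

**Lemma 21.** *If the position problem has a polynomial-time algorithm, then QCSP(𝔅) is in coNP.*

*Proof.* By identifying variables, we can test t∈R_k whenever R_k admits ker t. We describe a polynomial-time strategy that wins for the EP on every true sentence.

In a winning position t, with an existential variable w to be played, she tests all fresh moves up to order type. These tests are valid, since R_{k+1} admits ker t. If no fresh move wins, the winning value is unique, because applying lex to two winning extensions would give a fresh one.

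To find this value, she tests (t,z) in ∃w(R_{k+1} ∧ w<z), with z fresh and directly above each value of t in turn. These tests are valid because a large z satisfies the formula. The least successful test identifies the move.

A sentence is therefore false if and only if some sequence of moves of the UP, recorded by order types, defeats this strategy. ∎

### 5.1 Structures without M⁻_<

In this subsection, **𝔅 pp-defines neither a switch nor M⁻_<**.

**Lemma 22.** *Let the variables of R∈⟨𝔅⟩ be partitioned into A, {x}, T, {u}. If ∀u R admits A<T+x and R admits u=x<T, then ∀u R admits x<T.*

*Proof.* Let t₀ and s witness the two assumptions. For c∈ℚ put

t^c=(t₀,c),  r^c=lex(s,t^c)◁_J t^c,  f^c=t^c◁_K r^c,

where J is the initial segment ending at x, and K is the segment below T+x. Apart from u, the order type of f^c does not depend on c, and it satisfies x<T. When c equals t₀(x), is very large, or is very small, u is respectively equal to x, highest, or lowest. Hence

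Q = R(·,x) ∧ R(·,+∞) ∧ R(·,−∞)

admits x<T.

Add the remaining conjuncts R(·,a) of (2) to Q one at a time. Throughout, t₀∈Q. Suppose that Q admits x<T but Q∧R(·,a) does not. If a∈T, apply Lemma 10(2) to Q∧R with w=x and U=T+u. If a∈A, then Q admits A<x<T by Lemma 9(2), and u can take every fresh value, so Lemma 10(1) applies. We obtain a switch or M⁻_<, a contradiction. ∎

**Proposition 23.** *QCSP(𝔅) is in coNP.*

*Proof.* We solve the position problem. For W⊆V put W_k=W∩V_k. For j≥i and x∈W_j, let Σ_j(x,W) be

φ ∧ (x<W_j−x) ∧ (x≤W) ∧ ⋀{u=x : u is universal and u∉V_j}.

Its satisfiability is decidable in polynomial time, and it becomes stronger as W grows. Call W *blocked* if Σ_k(x_k,W) is unsatisfiable for every existential x_k∈W with k>i.

For each x∈V_i, the algorithm computes by successive deletions the largest blocked W with W_i={v : t(v)≥t(x)}. It rejects if some Σ_i(x,W) is unsatisfiable, and accepts otherwise.

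*Soundness.* Let W be blocked. We show by downward induction on j that Σ_j(x,W) is satisfiable whenever R_j admits x<W_j−x. From such a position, let the UP copy x while the EP stays in winning positions. By induction, no later existential variable of W is placed below all earlier variables of W. The play therefore satisfies Σ_j(x,W).

*Completeness.* Suppose that t∉R_i≠∅. Take the layer ({x₀},T₀) given by Lemma 9(3). Let F_m=R_m∧…∧R_n and F=F_i. A position reached through winning positions extends to a tuple of F, whatever the UP plays afterwards.

Define W by W_i=T₀+x₀ and the following rule: for k>i, put x_k into W if it is universal or if F does not admit x_k<W_{k−1}. Thus

F entails x_k ≥ min W_{k−1} for each existential x_k∈W with k>i.  (4)

Put A=V∖W. The following claim shows that W is blocked and that Σ_i(x₀,W) is unsatisfiable, so the algorithm rejects.

*Claim.* Let x∈W_j, where j=i or x is the existential variable x_j. If Σ_j(x,W) is satisfiable, then F admits x<W_j−x.

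We use downward induction on j. Let C_m say that all universal variables in V_m∖V_j equal x, and let C=C_n.

*Step 1: F∧C admits A<W.* The formula F∧C is satisfiable, so by Lemma 9(2) we can treat each w∈A separately. Let k=i if w is free, and let w=x_k otherwise. It suffices to show that F∧C_k admits w<W_k. Indeed, the UP can then play large values up to time j and copy x afterwards, and (4) gives w<W.

We know that F admits w<W_k. Add the equalities of C_k in order. Let u=x_m be the next universal variable, and let R=F∧C_{m−1}. The UP can play u=x or u>x. He can also play u below all earlier variables and keep all later universal variables above u.

Take a generic tuple of R with this last property. By (4) it satisfies u≤W, and the variables tied with u are forced by R to equal u. Identify them with u. Lemma 10(2), with a=x and U=W_k, now shows that R∧(u=x) still admits w<W_k.

*Step 2.* Choose a solution s of Σ_j(x,W) for which S={v∈W : s(v)=s(x)} is minimal. We show that F∧C entails S=x.

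Let r∈F∧C, and suppose that r places a variable of S below x. Keep r up to the first such variable. Then let the UP always copy the least value taken so far on S, and let r′∈F be the resulting play. Let x_l be the first variable of S with the least r′-value. It is existential, l>j, and all later universal variables equal x_l in both s and r′. So lex(s,r′) satisfies Σ_l(x_l,W). This contradicts the induction hypothesis and (4).

Hence r satisfies x≤S. Then lex(s,r) satisfies Σ_j(x,W), and the minimality of S shows that r is constant on S.

*Step 3.* Let T=W∖S, and let C′ be the condition S=x, which includes C. By Steps 1 and 2, some t₀∈F∧C′ satisfies A<W. We show for m=n,…,i that F_m∧C′ admits x<T. For m=n this is witnessed by s. If x_{m+1} is existential, then F_m=F_{m+1}.

If x_{m+1} is universal, take a new variable u and put

R = F_{m+1} ∧ C′ ∧ R_{m+1}(x₁,…,x_m,u).

Then ∀u R=F_m∧C′. By Lemma 22, with S identified with x, it suffices to show that R admits u=x<T. Let s′∈F_{m+1}∧C′ satisfy x<T. If m≥j, then s′ works, because x_{m+1}=x.

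If m<j, use s″=t₀◁_A s′, which satisfies A<x<T. Extend the restriction of t₀ to V_m by a value for x_{m+1} between A and W. This tuple lies in R_{m+1}. Combine it with the restriction of s′ to V_{m+1}, using ◁ at the segment ending at x_{m+1}. Since W_m⊆T, the result has the order type of (s″(x₁),…,s″(x_m),s″(x)). So s″, extended by u=x, lies in R.

This proves the claim, and Lemma 21 finishes the proof. ∎

### 5.2 Inert Ord-Horn structures

In this subsection, **𝔅 is OH and inert and pp-defines no switch**.

**Lemma 24.** *Let R∈⟨𝔅⟩ have an injective tuple and admit each of u<a, u=a, a<u. Let p,q∉{u,a}, and suppose that R∧(u=a) entails p≥q but R does not.*

- *If R∧(u=a) does not entail a≥q, then R entails p≥u and p≥a.*
- *If R∧(u=a) does not entail p≥a, then R entails u≥q and a≥q.*

*Proof.* In the first case, inertness shows that R admits u=a<q<p. Suppose that R does not entail p≥u. Then the only possible comparisons among the four variables in the order of R are a≤p, a≤q and u≤q. So R admits u<a<p<q and a<p<u<q, and Lemma 10(1) gives a switch. The rest follows by symmetry and duality. ∎

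**Proposition 25.** *QCSP(𝔅) is in coNP.*

*Proof.* We solve the position problem. Contract the entailed equalities, rejecting if two free variables become equal. Let Φ′ replace every constraint Q by all clauses of the form (1) entailed by Q°, and let R′_k be its winning positions. We can test whether t satisfies Φ′ by Theorem 2, describing t by strict inequalities.

By Lemma 14(2), every injective solution of Φ satisfies Φ′. The converse is the case k=i of the following claim.

*Claim.* Let E be a copy pattern on V_k, and let x,z be the first variables of two distinct classes. Suppose that all other classes are singletons. If R_k∧E entails x≥z, then R′_k∧E entails x>z.

We use downward induction on k. The existential step is immediate. In the other cases, identify the variables in each class of E, and call (p,q) a *link* if Q∧E entails p≥q for one of the following relations Q:

- a single constraint, if k=n;
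- R(·,p) or R(·,q), if R_k=∀u R.

By Lemma 14(1), every copy pattern used below occurs as a kernel, and the UP can separate a copy from its class in either direction. So Lemma 24 is applicable throughout.

The links generate the order of R_k∧E. This is clear for k=n. In the universal case, u is incomparable to all other variables in the order of R∧E. So the inequalities contributed by R(·,±∞) are already entailed by R∧E. By Lemma 24, an inequality p≥q contributed by R(·,a) is a link or splits into links (p,a) and (a,q). Now use (2).

Take a shortest sequence of links from x to z. Let (p,q) be one of them, with witness Q. We show that only the equalities in the classes of p and q are needed for it.

Suppose that p is not x, and remove the copies of x from E one at a time. Assume that p≥q first ceases to be entailed at a pattern E′. Since Q∧E does not entail p≥x, Lemma 24 shows that Q∧E′ entails x≥q.

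Then (x,q) is a link. This is immediate unless Q=R(·,p). In that case R∧E′∧(u=p) entails x≥q but not p≥q. Since R∧E′ does not entail x≥u, Lemma 24 shows that it entails x≥q. In either case the sequence can be shortened, a contradiction. The copies of z are removed dually when q is not z.

It follows that R′_k∧E entails p>q. For k=n, the open relation Q° entails the corresponding strict clause (1). For k<n, apply the induction hypothesis to the reduced pattern together with u=p or u=q. Transitivity proves the claim, and Lemma 21 applies. ∎

## 6 Identifying the hard cases

### 6.1 Hardness for P

**Lemma 26.** *Let 𝔅 contain <. If it pp-defines (p>q₁ ∨ p>q₂), AM⁺, GSM⁺, or both M⁺_< and M⁻_<, then QCSP(𝔅) is P-hard.*

*Proof.* Given a monotone circuit with constant inputs, we construct a sentence that is true if and only if the output is false.

For the disjunction, a gate g is true when g>o, for a fixed variable o. An OR gate is required to exceed both of its inputs, and an AND gate at least one. True inputs lie above o and the output lies below o. If the output is false, we get a solution by placing the gates in topological order on the appropriate sides of o.

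For AM⁺, all gates satisfy g≥o, and g is true when g=o. The relation AM⁺ expresses the Horn implications between gates. True inputs equal o and the output exceeds o.

For GSM⁺, a gate is a pair u_g≤a_g, and it is true when u_g=a_g. Each input of an OR gate implies u_g≥a_g. The two inputs of an AND gate imply u_g≥h_g and h_g≥a_g, respectively, for a new variable h_g. True inputs are collapsed and the output is not. If the output is false, place the gates in disjoint intervals in topological order.

In the last case we use quantifier alternation. By inserting unary OR gates, we may assume that each gate h has at most two outgoing wires e₀,e₁, and that they lead to different gates. List the gates so that each precedes its inputs, and give gate h the block ∀u_h⁰ ∀u_h¹ ∃p_h ∃q_h ∃w_h.

Each wire e into a gate g has *ends* (α_e,β_e). They are (p_g,q_g) for an OR gate, and (p_g,w_g) and (w_g,q_g) for the two wires into an AND gate. For the wire e=e_j leaving h, impose

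u_h^j=α_e ⇒ α_e>p_h  and  u_h^{1−j}=β_e ⇒ q_h>β_e.

Require p_h>q_h for true inputs and p_h<q_h for the output.

Suppose that the output is true. A true gate g with p_g<q_g that is not an input has an incoming wire e from a true gate h with α_e<β_e. The UP triggers both constraints of e and so forces p_h<q_h. He eventually reaches a true input and wins.

Suppose that the output is false. The EP plays distinct values and keeps α_e>β_e on all wires that leave true gates. At a false gate she takes p_h very small and q_h very large. Such a gate has at most one true input, whose wire she accommodates by her choice of w_h.

At a true gate, an upper bound α_e and a lower bound β_{e′} cannot both be triggered for different wires e and e′, because they use the same universal variable. So all triggered lower bounds lie below all triggered upper bounds. She chooses p_h>w_h>q_h between them. ∎

### 6.2 Hardness for coNP

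**Lemma 27.** *Let C be a monotone Boolean formula whose atoms are equalities. The following implications have pp-definitions of size linear in C.*

1. *C ⇒ p>q, for p,q in an open ray I bounded by a variable o. The definition uses < and a relation G that agrees with (u=a ⇒ p>q) whenever u=a is an atom of C and p,q∈I.*
2. *C ⇒ x≥z, using M⁺, if all atoms have the form y=x. With < and M⁻_< in addition, we also obtain C ⇒ x>z and C ⇒ x<z.*

*Proof.* Atoms are given, and a disjunction in C becomes a conjunction of implications. For C₁∧C₂ in (1), use ∃h∈I ((C₁ ⇒ p>h) ∧ (C₂ ⇒ h>q)).

In (2), use ∃h≥x ((C₁ ⇒ x≥h) ∧ (C₂′ ⇒ h≥z)), where C₂′ has h in place of x. If C₁ holds, then h=x, and otherwise h can be large. The last two implications are defined by ∃h>z (C ⇒ x≥h) and ∃h≥x ((C ⇒ x≥h) ∧ M⁻_<(h,x,z)). ∎

**Lemma 28.** *Let 𝔅 contain < and be preserved by ℓℓ. Then QCSP(𝔅) is coNP-hard in each of the following cases.*

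1. *𝔅 pp-defines a weak switch.*
2. *𝔅 pp-defines M⁺, is not preserved by ππ, and pp-defines neither a switch nor M⁻_<.*

*Proof.* (1) Turn a CNF formula into C by writing u_j=α for its positive literals and u_j=β for its negative ones. Up to duality, the sentence

∃α,β ∀u₁,…,u_n ∃o,p (α<β ∧ {α,β,u₁,…,u_n}<o<p ∧ (C ⇒ p>p))

is expressible by Lemma 27(1). It is false exactly if the CNF formula is satisfiable.

(2) Let R be a relation of 𝔅 that is not preserved by ππ. Let R^π consist of the tuples t such that, for each layer (S,T) of t, R admits "S is constant and S<T". By Proposition 8(4), R⊊R^π. If t∈R^π and g∈R, then lex(t,g)∈R^π, as we see by applying lex with g to the witnesses for the layers of t.

*Claim.* If t∈R^π and R admits ker t, then t∈R.

Otherwise take (S,T) and A from Lemma 9(3), and identify S with a variable x. Add the other equalities of ker t one at a time. At some point we have a relation R′ that admits x<T while R′∧(y=y′) does not. By Lemma 9(2), R′ admits A<x<T, say with y<y′. Then R′ ∧ y≤y′ ∧ M⁺(u,y,y′) admits u=x<T. Quantifying u universally gives R′∧(y=y′), which contradicts Lemma 22. This proves the claim.

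Take t∈R^π∖R and a minimal set of equalities of t that R does not admit. This set does not lie within one layer. So it contains x=x′ and y=y′ with t(x)<t(y). Impose its other equalities on R and project to a relation Z(x,x′,y,y′).

The relation Z excludes (x=x′ ∧ y=y′). By minimality, it admits each of these two equalities. Apply the claim to lex(t,g), where g∈R witnesses one of them. Up to renaming within the two pairs, this shows that Z contains the order types x=x′<y<y′ and x<x′<y=y′.

We finish as in [13], reducing from the NP-complete satisfiability problem for CNF formulas whose clauses are purely positive or purely negative. Let C₁ express the positive clauses using the atoms u_j=x, and let C₂ express the negative ones using the atoms u_j=y. The sentence

∃x,y ∀u₁,…,u_n ∃x′,y′ (x≤x′<y≤y′ ∧ Z ∧ (C₁ ⇒ x≥x′) ∧ (C₂ ⇒ y≥y′))

is false exactly if the formula is satisfiable. ∎

### 6.3 Hardness for PSPACE

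**Lemma 29.** *If 𝔅 contains < and pp-defines a switch, or both M⁺ and M⁻_<, then QCSP(𝔅) is PSPACE-hard.*

*Proof.* Let Ψ=∀c₁∃c₂…∀c_{2n−1}∃c_{2n} θ, with θ in CNF. We construct a sentence on which the UP wins if and only if Ψ is true. Its prefix is

∃p₀,q₀ ∃p₁,q₁ ∀Y₁ … ∃p_n,q_n ∀Y_n ∃z,

where Y_k={y_{k,r}^b : r≤2k, b∈{0,1}}.

Each x∈{p_j,q_j} has a *label* λ(x). If we use M⁺ and M⁻_<, then λ(x)=x. If we use a switch, the labels are new outermost existential variables. A further outermost variable o then separates them from all p_j, q_j and z, on the side required by the switch.

The variable p_j *sees* b at (k,r) if y_{k,r}^b=λ(p_j). The variable q_j sees b at (k,r) if y_{k,r}^{1−b}=λ(q_j). For p_j we *prescribe* the bit 1 at position 2j−1 (if j≥1), and the bit 0 at all later odd positions. For q_j we prescribe the opposite bits.

After round k≥j, a bit b is *available* to x∈{p_j,q_j} at position r≤2k if it respects the prescription and x sees b at (l,r) for all l with j≤l≤k and r≤2l. The variable x is *alive* if some bit is available to it at every position.

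Let C_x say that x is alive after round n and that every clause of θ has a literal made true by a bit available to x. This is a monotone formula of polynomial size. Using Lemma 27, impose for all j

p_j<q_j,  C_{p_j} ⇒ p_j>z,  C_{q_j} ⇒ z>q_j.

An *inversion* is a pair of alive variables with p_j<q_l.

"⇐" Suppose that Ψ is true. The UP maintains an inversion p<q and a bit string, available to both, on which the rest of Ψ is true. He starts with p₀<q₀ and the empty string.

In round k we have p<q_k or p_k<q, since p<q and p_k<q_k. He takes such a pair as the new pair (p,q). He appends 0 to the string in the first case and 1 in the second, followed by a winning choice for c_{2k}. For each r he plays y_{k,r}^{c_r}=λ(p) and y_{k,r}^{1−c_r}=λ(q). After round n both C_p and C_q hold, and p>z>q is impossible.

"⇒" Suppose that Ψ is false. The EP keeps the values of all p_j and q_j distinct, and likewise all labels.

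Suppose that p_j and q_l are both alive after round k≥1. Since their labels differ, exactly one bit is available to each of them at each position, and it is the same bit. By the prescriptions at position 2k−1, exactly one of j and l equals k. The common bit there is 0 if l=k and 1 if j=k. No third variable is alive, because Y_k has only two variables per position.

The EP maintains that either there is no inversion, or the rest of Ψ is false on the common string of the inversion. She plays round k as follows.

- If there is no inversion, she places p_k<q_k above all alive q-variables and below all alive p-variables. No inversion can arise.
- If p<q is an inversion, she picks a bit c_{2k−1} that keeps Ψ false. For the bit 0, she places p_k<q_k above q, so that the only possible next inversion is (p,q_k). For the bit 1, she places them below p, so that it is (p_k,q). In both cases the next string extends the old one by her bit and one more bit.

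After round n, a pair p<q satisfying C_p and C_q would be an inversion whose string satisfies θ. There is no such pair, so she can choose z. ∎

**Lemma 30.** *QCSP(ℚ;R) is PSPACE-hard for each R∈{T₃, Betw, Cycl, Sep}.*

*Proof.* A projection of T₃ is ≤. The formula ∃a,b,c (a≤x ∧ y≤b ∧ z≤c ∧ T₃(a,b,c)) defines x≥min(y,z), and nesting gives longer minima.

Given a quantified CNF formula, quantify a variable o first. Represent each Boolean variable by existential variables w,w̄ with T₃(o,w,w̄), where a literal is true if it equals o. A clause says that o is at least the minimum of its literals. For a universal Boolean variable, put ∀u before w,w̄ and add

u≤w ∧ ∃m,m′ (T₃(m,u,m′) ∧ m≥min(u,o) ∧ m′≤w̄).

Then u>o forces w>o, and u=o forces w̄>o, while u<o leaves both choices open. In each case the constraint can be satisfied. This settles T₃.

For the other three relations, we use outermost existential parameters to define a dense order without endpoints, together with its betweenness relation, on ℚ with at most one point removed. The formula

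Same(x,y,p,q) := ∃v,w (Betw(x,y,v) ∧ Betw(y,v,w) ∧ Betw(q,v,w) ∧ Betw(p,q,v))

says that (x,y) and (p,q) are strictly ordered in the same direction. So betweenness and two distinct parameters give an order.

For Sep, the formula Sep(c,y,x,z) gives a betweenness relation on ℚ∖{c}. For Cycl, the formula Cycl(c,x,y) gives an order on ℚ∖{c}. In this order, ∃x′,y′ (x′<x ∧ y<y′ ∧ x′<y′ ∧ Cycl(x′,y′,z)) defines ¬(x≤z≤y). Four such clauses define betweenness, by saying that neither outer argument lies weakly between the other two.

In the new order, ⋁_{j≤k}(a_j<b_j) is pp-defined by

∃(v₀<v_k ∧ ⋀_j (a_j<a′_j ∧ b′_j<b_j ∧ Same(a′_j,b′_j,v_{j−1},v_j))).

So every open relation is pp-definable. Let O(a,v̄,p,q) be the open relation "(a,v̄) is injective and not in R, or p>q".

Then ∃v̄ (R(u,v̄) ∧ O) defines (u=a ⇒ p>q), with u ranging over all of ℚ. Indeed, for u≠a we can choose v̄, avoiding a and the removed point, such that (u,v̄)∈R and (a,v̄)∉R. In Lemma 29, universal variables occur only as first arguments of the switch, so that reduction applies. ∎

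*Proof of Theorem 6.* Item 1 follows from Proposition 8(2), Lemmas 29 and 30 and their duals, and Theorem 1 for D. Assume that item 1 does not apply.

Suppose first that 𝔅 is preserved by neither ℓℓ nor its dual. Then it is preserved by min, mi, mx or one of their duals, and it is not OH. Its QCSP is in P by Theorem 2 and Proposition 12, and is P-hard by Lemmas 11 and 26. This agrees with item 3.

All items are invariant under duality, so we may now assume that 𝔅 is preserved by ℓℓ. If it pp-defines M⁻_<, then it is OH by Lemma 11. If, moreover, it does not pp-define M⁺_<, we reverse the order. Thus one of the following holds.

- (a) 𝔅 does not pp-define M⁻_<, and hence does not pp-define M⁻.
- (b) 𝔅 is OH and pp-defines both M⁺_< and M⁻_<. Then it pp-defines neither M⁺ nor M⁻, and it is inert by Lemma 13.

Propositions 23 and 25 give membership in coNP, and Lemma 28 completes item 2.

Assume that item 2 does not apply. If 𝔅 pp-defines M⁺, then it is preserved by ππ. Since T₃ is not closed under lex, Proposition 8(2) shows that 𝔅 is preserved by min, mi or mx, so its QCSP is in P. Otherwise 𝔅 is inert by Lemma 13, and Proposition 16 applies. Lemmas 11 and 26 and their duals complete item 3.

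If item 3 does not apply either, then 𝔅 does not pp-define M⁺, since M⁺ pp-defines AM⁺. So 𝔅 satisfies the hypotheses of Proposition 20, which gives the upper bounds in items 4 and 5. For the lower bounds, CSP(ℚ;<) is the NL-complete acyclicity problem, and CSP(ℚ;<,GM⁻) is the mirror image of CSP(ℚ;<,GM⁺). ∎

**Example 31.** The structure (ℚ;<,GM⁺) falls under item 4. It is OH and preserved by min, and min preserves none of the relations in items 1–3.

The structure (ℚ;<,M⁺,(x≠y ∨ u≠v)) falls under item 2. To see this, let R be pp-definable in it, and let P be defined by the same formula without the constraints (x≠y ∨ u≠v). Then P is preserved by ππ. By lex, every t∈P whose kernel is admitted by R lies in R. So R cannot be M⁻_< or a switch, and hence D and M⁻ are not pp-definable either.

Finally, let R be (x₁≠x₂ ∨ x₃≥x₄) ∧ ⋀_{i,j∈{1,2}} x_i≠x_{j+2}. Then ∃(R(u,a,x₃,x₄) ∧ x₃<p ∧ q<x₄) is a switch, so QCSP(ℚ;R) is PSPACE-complete by Theorems 5 and 6. This corrects a side remark in the arXiv version of [13], which lists this problem as coNP-complete.

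## 7 Adding and changing the order

*Proof of Theorem 5.* Let Δ be the set of relations that are qpp-definable in 𝔅. There is nothing to prove if Δ contains < or if QCSP(𝔅) is PSPACE-hard.

*Case 1: some nonempty relation in Δ has no constant tuple.* Apply Proposition 8(1) and Lemma 30.

*Case 2: Δ contains ≤.* Since 𝔅 is not positive, one of its relations is not closed under merging two consecutive values. After identifying variables, we obtain a relation R that contains v₁<…<v_m but not the order type obtained by merging v_j and v_{j+1}.

Leave these two variables free, and add v_j≤v_{j+1}. Quantify v_{j+2},…,v_m in this order by ∀u_l ∃v_l≥u_l, and then v_{j−1},…,v₁ by ∀u_l ∃v_l≤u_l. Either player can ensure that the quantified variables move strictly outwards. The formula therefore defines v_j<v_{j+1}.

*Case 3: neither of the above holds.* Call conjunctions of equalities *trivial*. All nonempty binary relations in Δ are trivial. Let R∈Δ be nonempty and nontrivial, of least arity m≥3. Identifying two of its variables gives a trivial relation.

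*Case 3.1: R has no injective tuple, or contains all non-injective tuples.* In the first situation R is a union of trivial relations. In the second, the intersection of all coordinate permutations of R is the set of non-injective tuples. Either way, Proposition 8(6) puts (x=y ∨ u=v) into Δ. So Δ is closed under unions: for nonempty Q₁,Q₂ use

∃ȳ,z̄ (Q₁(ȳ) ∧ Q₂(z̄) ∧ ⋀_{j,l}(x_j=y_j ∨ x_l=z_l)).

Take a relation of least arity in Δ that is not an equality relation. It contains some but not all injective tuples. Its union with the set of non-injective tuples is positive and is not an equality relation. Since (x=y ∨ u=v) is preserved by neither min nor max, Theorem 1 gives PSPACE-hardness.

*Case 3.2: R has an injective tuple and entails a nontrivial implication u=a ⇒ p=q.* By minimality, m≤4, and all proper projections of R are full.

Suppose that m=4, and take an injective tuple (u,a,r,s)∈R. There is a p with (r,s,p,u)∈R. The ternary relation ∃r,s (R(u,a,r,s) ∧ R(r,s,p,u)) is trivial and not full, so every such p equals u or a. If p=a, then (r,s,p,u) is injective and p could be moved slightly. Hence p=u, and the trivial relation R(r,s,v,v) is full. Then the trivial relation R(r,s,p,r) contains tuples with p=r≠s and is not full, so it is (p=r). Thus a ternary projection of R is not full, a contradiction.

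So m=3. Call P(u,a,p)∈Δ a *copier* if it has an injective tuple and entails u=a ⇒ p=a. We have shown that a copier P exists.

No copier has both an injective tuple with p highest and one with p lowest. Otherwise, quantifying z universally in (3) would give a nonempty relation without constant tuples. (Formula (3) is used similarly in [3, 14].) By duality, assume that p is never lowest in an injective tuple of P. We look for the relation

J(x;y,z) := (y=z ∨ x<{y,z}),

which is called R^mix in [5].

Suppose first that u=p forces all three variables to be equal. Then P is also a copier with a in the third role. Since the binary projections are full, P admits p<a, and hence u<p<a. So a is never lowest, and u is lowest in all injective tuples. Fullness also gives tuples with p<u and with a<p. These must satisfy a=p<u and u<a<p. Hence P=J(u;a,p). The case where a=p forces all three variables to be equal is symmetric.

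In the remaining case, P contains all tuples with p∈{u,a}. If p is never highest in an injective tuple, then P is positive, is not an equality relation, and is preserved by neither min nor max. Theorem 1 applies.

Otherwise enlarge P to a maximal copier. Formula (3) defines a copier containing both P(u,a,z) and P(a,u,z), so P is symmetric in u and a. If P admits u<p<a, then P(u,a,p) ∧ P(p,a,u) defines J(a;u,p). If not, then ∃u (P(u,a,p) ∧ P(u,a,p′)) defines

p=p′ ∨ a≤p ∨ a≤p′.

This relation is positive and is not an equality relation. In the coordinates (a,p,p′), the tuples (2,0,3) and (2,3,1) show that min does not preserve it. The tuples (5,0,0) and (0,1,2) show the same for max. Theorem 1 applies again.

It remains to simulate < using J. Given a sentence over (𝔅,<), make the following changes.

- Put ∀f ∀g in front.
- Replace each ∀x_k by ∃m_k ∀u_k ∃x_k. Add J(m_k;u_k,x_k), and add x_l<m_k for all l<k.
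- Add J(v;f,g) for every existential variable v.
- Replace every constraint v<w by J(v;w,f).

If the original sentence is true, the EP follows her winning strategy below min(f,g). She chooses m_k above the earlier x_l. She takes x_k=u_k if u_k≤m_k, and takes x_k slightly above m_k otherwise.

If it is false, the UP chooses f≠g. All existential variables must then lie below f, so J(v;w,f) means v<w. By playing u_k<m_k he forces x_k=u_k, and he can realize every order type over the earlier x_l in this way. So he can follow his winning strategy. ∎

*Proof of Theorem 4.* For positive structures and equality structures, use Theorem 1. For all others, apply Theorem 5 and then Theorem 6 to (𝔅,<).

The syntactic conditions, and preservation by the named operations, can be checked by inspecting finitely many order types. There are only finitely many temporal relations of arity at most four, so the remaining conditions are decidable by Proposition 8(7). ∎

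*Proof of Theorem 7.* By (2), the relations R_k are pp-definable in (𝔅,<), so they are OH. They are unions of order types and hence make sense over L.

If Φ is false in 𝔅, then by (2) the UP can keep the position outside R_k by copying values or by playing above or below all values. These moves exist in L.

Suppose that Φ is true in 𝔅, and put N_k=(n+1)3^{n−k}. The EP maintains t∈R_k together with the following condition: if t(p)>t(q) and R_k∧ker t entails p≥q, then at least N_k elements of L lie between t(q) and t(p). A move of the UP creates no new entailed inequality between distinct values, so it preserves this condition.

Let w=x_{k+1} be existential. If R_{k+1}∧ker t forces w to equal an earlier variable, the EP copies that variable. Otherwise consider the largest lower bound and the least upper bound of w in the order of this relation. If both exist, at least N_k≥2N_{k+1}+n+1 elements lie between them. If one is missing, there is enough room because L has no endpoints. So she can choose a fresh value with at least N_{k+1} elements between it and each bound. The new position is a linear extension of the order, so it lies in R_{k+1}. ∎

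## 8 Open questions

We have not matched the problems in item 4 of Theorem 6 with a standard complexity class.

*Question 1:* Is CSP(ℚ;<,GM⁺) in NL? A positive answer would merge items 4 and 5.

The proof of Theorem 7 needs both the OH assumption and the absence of endpoints.

*Question 2:* What is the classification over linear orders with endpoints, such as ℕ or [0,1]∩ℚ? What is it over ℤ for relations that are not OH?
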